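# From Prediction to Explanation: Genericity and Inseparability below the Halting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without oracles, every predictable class of recursive functions can be learned in the limit. This can fail when the predictor is an oracle, because an explanation is a program which has to run without that oracle. This paper asks which oracles permit the step from prediction to explanation.

The main result is a dichotomy for the sets $A \le_T K$: either $A$ is recursive in a 1-generic set, or $A$ computes a set separating two recursively inseparable r.e. sets, but never both. Its effective form answers the learning question for these oracles when the targets are partial recursive functions and the explanations must be total programs. In this model, all that $A$ predicts can be explained with $A$ iff $A$ is recursive in a 1-generic set $G \le_T A'$. Moreover, such an $A$ is useless for prediction iff it is useless for ordinary Ex-learning.

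For total targets the last equivalence fails. The counterexample is an index guessable set which is recursive in no 1-generic set; this settles a question left open by Lempp, Miller, Nies and Soskova. Finally, for total as well as partial targets, prediction implies explanation relative to every 2-random oracle.

## 1 Introduction

A learner who sees values of a function may try to predict further values, or may try to explain the data by a program. In the classical theory the first ability yields the second. A predictor produces a list containing all functions it predicts [2], and Gold's identification by enumeration [7] learns every function on a recursive list.

Kaufmann and Stephan [9] let the learner receive such lists and predictors as oracles. Using a construction of Kummer and Stephan [11], they exhibited a class of recursive functions which has a list of low degree but cannot be learned from that list [9, Theorem 3.2]. The learner finds the correct row but cannot turn it into a program. The aim here is to find out which property of an oracle causes this gap and how common it is. Three lines of earlier work bear on the question.

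The first concerns useless oracles. Slaman and Solovay [13] proved that $\mathrm{Ex}[A] = \mathrm{Ex}$ iff $A \le_T G \le_T K$ for some 1-generic set $G$. Chong and Downey [4, 5] described the sets recursive in an arbitrary 1-generic set by a density condition on r.e. sets of strings.

The second concerns separating sets. It is folklore that no 1-generic set computes a separator for a recursively inseparable pair of r.e. sets. Jockusch and Soare [8] showed by a majority vote that almost no oracle computes one. So in general inseparability is not the only obstacle to lying below a 1-generic set. Theorem 4.3 shows that below $K$ it is the only one.

The third is the work of Lempp, Miller, Nies and Soskova [12]. They call $A$ *index guessable* if some partial $K$-recursive function maps $i$ to an ordinary index of $\Phi_i^A$ whenever $\Phi_i^A$ is a total recursive function. They proved that 1-generic sets below $K$ are index guessable, pointed to the theorem of Slaman and Solovay, and left open whether their implication can be reversed [12, Section 3.1]. Theorem 5.2 shows that it cannot.

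The notation is standard. $\varphi_e$, $W_e$ and $\Phi_i$ are the partial recursive functions, the r.e. sets and the oracle machines. $K$ is the halting problem, $A'$ is the jump of $A$, and $A$ is high if $K' \le_T A'$. The prefix relation is written $\preceq$, and $A{\restriction}n$ is the prefix of $A$ of length $n$. A set *meets* a set $Y$ of strings if it has a prefix in $Y$; otherwise it *misses* $Y$. $G$ is 1-generic if, for every r.e. set $Y$ of strings, $G$ meets $Y$ or has a prefix without extensions in $Y$. A set is 2-random if it is Martin-Löf random relative to $K$, and $\mu$ is the uniform measure. Standard facts on generic and random sets can be found in [6].

An *array* is a total function $F$ of two arguments, with rows $F_r(x) = F(r,x)$. It *covers* a class $S$ if every member of $S$ is extended by some row. The following criteria are used; the oracle is omitted when it is recursive.

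**Total targets (NV and Ex):** Let $S$ be a class of total recursive functions. Then $S \in \mathrm{NV}[A]$ if a total $A$-recursive machine computes $f(x)$ from $f(0)\ldots f(x-1)$, for every $f \in S$ and almost all $x$. And $S \in \mathrm{Ex}[A]$ if an $A$-recursive machine converges on every $f \in S$ to an index $d$ with $\varphi_d = f$.

**Predicting partial targets ($\mathrm{NV}_p$):** Let $S$ be a class of partial recursive functions. Then $S \in \mathrm{NV}_p[A]$ if there is a total $A$-recursive $P$ with the following property. For every $\psi \in S$ and every infinite sequence of examples $(x_n, \psi(x_n))$, almost every value $\psi(x_n)$ is the output of $P$ on the earlier examples and $x_n$.

**Explaining partial targets ($\mathrm{Ex}_p$):** $S \in \mathrm{Ex}_p[A]$ if an $A$-recursive machine, reading any enumeration of the graph of any $\psi \in S$ (with pauses allowed), converges to an index of a total recursive extension of $\psi$. Partial targets go back to Blum and Blum [3], who also accept partial extensions. Here an explanation, like a predictor, has to give an answer at every argument.

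On classes of total functions the last two criteria coincide with NV and Ex. So the inclusion $\mathrm{NV}_p[A] \subseteq \mathrm{Ex}_p[A]$ implies $\mathrm{NV}[A] \subseteq \mathrm{Ex}[A]$.

Sections 2 and 3 prove both inclusions for 1-generic and for 2-random oracles. Section 4 contains the dichotomy and the exact characterizations for partial targets and oracles below $K$. Section 5 shows that total targets behave differently.

## 2 Generic Oracles

The first lemma reduces both learning tasks to questions about lists. Its arguments are classical [2, 3, 7].

**Lemma 2.1**

*(a) $S \in \mathrm{NV}_p[A]$ iff some $A$-recursive array covers $S$. For classes of total functions the same holds with* NV *in place of $\mathrm{NV}_p$.*

*(b) Let $E$ be a set of indices of total functions such that every member of $S$ is extended by some $\varphi_d$ with $d \in E$. If $E$ is $\Sigma_2$ relative to $B$, then $S \in \mathrm{Ex}_p[B]$, via a machine which depends only on the defining formula. If $E$ is $\Sigma_2$, then $S \in \mathrm{NV}_p$.*

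**Proof** (a) Given an array and $n$ examples, predict with the least row $r \le n$ which fits them, and predict 0 if there is none. On a covered target the chosen row is eventually constant, and from then on no error occurs.

Conversely, let $P$ predict $\psi$. Then some finite sequence $\sigma$ of examples of $\psi$ satisfies $P(\sigma,x) = \psi(x)$ for all $x \in dom(\psi)$, since otherwise one could append errors forever. So the rows $x \mapsto P(\sigma,x)$ cover $S$. For NV, take as rows the functions obtained by continuing a finite string with the predicted values.

(b) Write $d \in E \Leftrightarrow (\exists w)(\forall t)\, R^B(d,w,t)$ with $R^B$ recursive in $B$. Reject a pair $\langle d,w\rangle$ as soon as some $t$ refutes it or $\varphi_d$ is seen to contradict the data. The learner outputs $d$ from the least pair not yet rejected. It converges to the least pair which is never rejected. For this pair, $\varphi_d$ is total and agrees with the target.

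If there is no oracle, define row $\langle d,w\rangle$ at $x$ by running $\varphi_d(x)$ and the search for a refuting $t$ in parallel. Output $\varphi_d(x)$ if it appears first and 0 otherwise. This is a recursive array covering $S$. ∎

Say that $C$ *completes* $A$ if there is a partial $C$-recursive function $h$ such that

$$\Phi_i^A \text{ is total and extends } \varphi_e \;\Longrightarrow\; h(i,e) \text{ is an index of a total recursive extension of } \varphi_e.$$

A learner does not know an index $e$ of its target, but it can try all of them.

**Lemma 2.2** *Let $C$ complete $A$. If $A \le_T B$ and $C \le_T B'$, then $\mathrm{NV}_p[A] \subseteq \mathrm{Ex}_p[B]$. If $A' \le_T K$ and $C \le_T K$, then $\mathrm{NV}_p[A] = \mathrm{NV}_p$.*

**Proof** Let the $A$-recursive array $F$ cover $S$, and choose a recursive $i$ with $F_r = \Phi^A_{i(r)}$. Put

$$E_F = \{h(i(r),e) : F_r \text{ extends } \varphi_e\}.$$

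This set contains only indices of total functions, among them an extension of each member of $S$. The condition "$F_r$ extends $\varphi_e$" is $\Pi_1$ relative to $F$, so $E_F$ is r.e. in $F' \oplus C$. Lemma 2.1(b) gives both claims. ∎

The next proof is the usual forcing argument; compare [12, Theorem 3.4].

**Theorem 2.3** *If $A \le_T G$ and $G$ is 1-generic, then $G \oplus K$ completes $A$. In particular $\mathrm{NV}_p[G] \subseteq \mathrm{Ex}_p[G]$.*

**Proof** Indices relative to $A$ translate into indices relative to $G$. So let $\Phi_i^G$ be total and extend $\varphi_e$. Then $G$ misses the r.e. set

$$Y = \{\tau : (\exists x)\,[\Phi_i^\tau(x){\downarrow} \ne \varphi_e(x){\downarrow}]\}.$$

Hence some $\sigma \preceq G$ has no extension in $Y$, and $G \oplus K$ finds such a $\sigma$. On input $x$, the program $h(i,e)$ searches for a $\tau \succeq \sigma$ with $\Phi_i^\tau(x){\downarrow}$ and outputs this value. The search ends because $\Phi_i^G$ is total. The value does not contradict $\varphi_e$ because $\tau \notin Y$. ∎

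## 3 Random Oracles

For a random oracle, the search above $\sigma$ is replaced by a vote as in [8]. The difficulty is that the voting program must know how many votes to wait for. Most oracles may never answer, and $K$ cannot compute the measure of those on which a machine is total. The solution is to fix a quorum in advance and to show that few oracles are harmed by this choice.

**Theorem 3.1** *If $A$ is 2-random, then $K$ completes $A$. Hence $\mathrm{NV}_p[A] \subseteq \mathrm{Ex}_p[A]$ and $\mathrm{NV}[A] \subseteq \mathrm{Ex}[A]$ hold for almost every $A$.*

**Proof** Fix $c$, $i$ and $e$, and let $\delta = 2^{-\langle i,e\rangle - c - 1}$. Put

$$U_x = \{X : \Phi_i^X(x){\downarrow}\}, \qquad Q = \{X : \text{there is no } x \text{ with } \Phi_i^X(x){\downarrow} \ne \varphi_e(x){\downarrow}\}.$$

$Q$ is the intersection of a decreasing recursive sequence of clopen sets $Q_s$. The measures of $Q$ and of $U_x \cap Q_s$ are uniformly $K$-recursive reals.

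*The test.* Using $K$, search for $x$ and $s$ with $\mu(U_x \cap Q_s) < \delta$. Let $V_{c,i,e} = U_x \cap Q_s$ for the first pair found, and let $V_{c,i,e}$ be empty if there is none. The sets $V_c = \bigcup_{i,e} V_{c,i,e}$ satisfy $\mu(V_c) \le 2^{-c}$ and form a Martin-Löf test relative to $K$.

*The program.* Using $K$, find $s$ with $\mu(Q_s - Q) < \delta/4$. On input $x$, the program $h_c(i,e)$ enumerates halting computations $\Phi_i^X(x)$ with $X \in Q_s$ until their oracles have measure above $\delta/2$. It then outputs the least value which has received measure above $\delta/4$, and 0 if there is no such value.

Now let $A \notin V_c$, and let $\Phi_i^A$ be total and extend $\varphi_e$. Then $A$ lies in every set $U_x \cap Q_s$, so the search in the test cannot have succeeded. Thus all these sets have measure at least $\delta$, and the program is total.

If $\varphi_e(x){\downarrow} = v$, then all votes for other values come from $Q_s - Q$ and together have measure below $\delta/4$. So $v$, and only $v$, receives more than $\delta/4$. Therefore $h_c$ witnesses that $K$ completes every $A \notin V_c$. Each 2-random set lies outside some $V_c$. ∎

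The proof also gives a statement in the robust style of [9]: one learner serves for many lists and never sees the random bits which produced them.

**Theorem 3.2** *For every oracle machine $\Psi$ and every $\varepsilon > 0$ there is a single learner $M$ such that the following holds for all $X$ outside a set of measure below $\varepsilon$. If $F = \Psi^X$ is a total array, then $M^F$ $\mathrm{Ex}_p$-learns every partial recursive function covered by $F$.*

**Proof** Choose $c$ with $2^{-c} < \varepsilon$ and define $E_F$ from $h_c$ as in Lemma 2.2. This set is $\Sigma_2$ relative to $F$ by a formula which does not depend on $X$. For $X \notin V_c$, Lemma 2.1(b) applies. ∎

Some random oracles do not help prediction at all.

**Theorem 3.3** *If $A$ is Martin-Löf random and of hyperimmune-free degree, then $\mathrm{NV}_p[A] = \mathrm{NV}_p$.*

**Proof** The running time of an $A$-recursive array $F$ has a recursive bound. So $F = \Psi^A$ for a machine $\Psi$ which is total on all oracles. Let $H_{r,\sigma}(x)$ be the value which $\Psi^X(r,x)$ takes on more than half of the measure above $\sigma$, and 0 if there is no such value. This is a recursive array.

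Let $F_r$ extend the partial recursive function $\psi$. The oracles $X$ for which row $r$ of $\Psi^X$ extends $\psi$ form a $\Pi^0_1$ class containing $A$. This class has positive measure, and so it has density above $1/2$ above some $\sigma$. Then $H_{r,\sigma}$ extends $\psi$. ∎

## 4 Oracles below the Halting Problem

For $A \le_T K$, Theorem 2.3 has a converse. Let $Y$ be an r.e. set of binary strings which $A$ misses. Call an r.e. set $T$ of binary strings a *shield against $Y$* if $T$ contains all prefixes of $A$ and is disjoint from $Y$. The proof has two steps: total extensions yield shields, and shields yield a generic set.

**Lemma 4.1** *Let $A \le_T K$. There are an $A$-recursive $\{0,1\}$-valued function $g$, uniformly r.e. sets $T_e$ and, uniformly in an index of an r.e. set $Y$ of strings, a $\{0,1\}$-valued partial recursive function $\psi_Y$ such that:*

*(a) if $A$ misses $Y$, then $g$ extends $\psi_Y$;*

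*(b) if $\varphi_e$ is total, then $T_e$ contains all prefixes of $A$;*

*(c) if $\varphi_e$ is total and extends $\psi_Y$, then $T_e$ is disjoint from $Y$.*

**Proof** Let $A_0, A_1, \ldots$ be a recursive approximation of $A$. Let $t(m)$ be the least $s \ge m$ with $A_s{\restriction}m = A{\restriction}m$; this function is $A$-recursive. Put

$$g(\langle e,m\rangle) = \begin{cases} 1 & \text{if } \varphi_e(\langle e,m\rangle) \text{ outputs } 0 \text{ within } t(m) \text{ steps;}\\ 0 & \text{otherwise.}\end{cases}$$

If $\varphi_e(\langle e,m\rangle)$ halts, let $u$ be the maximum of $m$ and its running time. Let $\tau_{e,m}$ be the longest common prefix of the strings $A_s{\restriction}m$ with $m \le s \le u$. The set $T_e$ consists of all prefixes of those $\tau_{e,m}$ which are defined. Finally put

$$\psi_Y(\langle e,m\rangle) = \begin{cases} 0 & \text{if } \varphi_e(\langle e,m\rangle){\downarrow} \ne 0;\\ 1 & \text{if } \varphi_e(\langle e,m\rangle){\downarrow} = 0 \text{ and } \tau_{e,m} \text{ has a prefix in } Y;\\ \uparrow & \text{otherwise.}\end{cases}$$

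(a) In the first case of this definition, $g$ has the value 0. In the second case, $\tau_{e,m}$ is not a prefix of $A$, because $A$ misses $Y$. So none of the strings $A_s{\restriction}m$ with $m \le s \le u$ is correct. Hence $t(m) > u$, and $g$ has the value 1.

(b) Given $n$, choose $m \ge n$ such that $A_s{\restriction}n = A{\restriction}n$ for all $s \ge m$. Then $A{\restriction}n \preceq \tau_{e,m}$.

(c) Wherever $\psi_Y(\langle e,m\rangle)$ is defined, it differs from $\varphi_e(\langle e,m\rangle)$. So if $\varphi_e$ is total and extends $\psi_Y$, the third case holds for all $m$. Then $\varphi_e(\langle e,m\rangle) = 0$ for all $m$, and no $\tau_{e,m}$ has a prefix in $Y$. ∎

Apart from the bound $G \le_T C$, the next lemma is a form of the criterion of Chong and Downey [5]. The bound is needed below, so a direct proof is given.

**Lemma 4.2** *Let $A' \le_T C$. Assume that a partial $C$-recursive function maps every index of an r.e. set $Y$ missed by $A$ to an index of a shield against $Y$. Then $A \le_T G \le_T C$ for some 1-generic set $G$.*

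**Proof** It suffices to build a 1-generic sequence $G \in \mathbb{N}^{\mathbb{N}}$, because $0^{G(0)}10^{G(1)}1\ldots$ is then a 1-generic set of the same degree. Let $W_0, W_1, \ldots$ list the r.e. subsets of $\mathbb{N}^*$.

Read each string $\tau \in \mathbb{N}^*$ as a sequence of commands for a machine. The machine has a binary output string, a stack of indices of r.e. sets of binary strings, and a set of *used* numbers. All three are initially empty. There are three kinds of commands.

- $\mathrm{write}(b,t)$: append the bit $b$ to the output, provided that the new output appears within $t$ steps in every set on the stack.
- $\mathrm{push}(e)$: add $e$ as the last entry of the stack.
- $\mathrm{cut}(j,t)$: delete all but the first $j$ entries of the stack and mark $j$ as used. This is done provided that $j$ is unused and some prefix of the string read before this command appears in $W_j$ within $t$ steps.

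A command whose proviso fails is ignored. The output $out(\tau)$ is a recursive function of $\tau$ and is monotone with respect to $\preceq$.

Starting with the empty string, strings $\sigma_0 \prec \sigma_1 \prec \ldots$ are constructed such that:

1. $out(\sigma_j)$ is a prefix of $A$ of length at least $j$;
2. the stack after $\sigma_j$ has exactly $j$ entries, and each of these sets contains all prefixes of $A$;
3. no extension of $\sigma_j$ executes, after $\sigma_j$, a command $\mathrm{cut}(i,t)$ with $i < j$.

By 3, all extensions of $\sigma_j$ keep these $j$ entries. Given $\sigma_j$, let

$$Y = \{out(\tau) : \tau \succeq \sigma_j \text{ and } \tau \text{ has a prefix in } W_j\}.$$

There are two cases.

(I) $A$ meets $Y$. Choose $\tau \succeq \sigma_j$ with a prefix in $W_j$ and with $out(\tau) \preceq A$, and shorten it as far as these conditions permit. If $\tau \ne \sigma_j$, then no proper prefix of $\tau$ is in $W_j$, so $j$ is still unused. Append $\mathrm{cut}(j,t)$ with $t$ sufficiently large.

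Whether or not $\tau = \sigma_j$, the stack is now that of $\sigma_j$ and $j$ is used. So no $\mathrm{cut}(j,\cdot)$ can be executed later. Push an index of the set of all binary strings and call the result $\sigma'$. This string has a prefix in $W_j$.

(II) $A$ misses $Y$. Then $\sigma_j$ has no prefix in $W_j$. Obtain $\sigma'$ from $\sigma_j$ by pushing an index of a shield $T$ against $Y$.

Suppose that some $\tau \succeq \sigma'$ has a prefix in $W_j$, and take a shortest one. No $\mathrm{cut}(j,\cdot)$ is executed within $\tau$, so $T$ stays on the stack. Therefore $out(\tau)$ either equals $out(\sigma_j)$ or was checked against $T$. In both cases $out(\tau) \in T$. But also $out(\tau) \in Y$, a contradiction. Hence no extension of $\sigma'$ has a prefix in $W_j$, and no $\mathrm{cut}(j,\cdot)$ can be executed later.

In both cases, obtain $\sigma_{j+1}$ from $\sigma'$ by appending $\mathrm{write}(b,t)$, where $b$ is the next bit of $A$ and $t$ is large enough for the command to be executed. Then 1–3 hold for $j+1$.

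The limit $G$ of the $\sigma_j$ is 1-generic by the two cases, and its output is $A$. So $A \le_T G$. The oracle $A'$ decides the case and finds $\tau$, $b$ and $t$, while $C$ supplies the shields. So $G \le_T C$. ∎

The two lemmas give the main results.

**Theorem 4.3** *For $A \le_T K$ the following are equivalent:*

*(a) $A$ is recursive in a 1-generic set;*

*(b) every partial recursive function with a total $A$-recursive extension has a total recursive extension;*

*(c) no $A$-recursive set separates a recursively inseparable pair of r.e. sets.*

*If they hold, the 1-generic set can be chosen recursive in $K'$.*

**Proof** Theorem 2.3 shows that (a) implies (b). Condition (c) is the case of (b) for $\{0,1\}$-valued functions.

Assume (c) and let $A$ miss the r.e. set $Y$. By Lemma 4.1(a), $g$ separates $\psi_Y^{-1}(0)$ from $\psi_Y^{-1}(1)$. So $\psi_Y$ has a total recursive extension. By Lemma 4.1(c), there is then an $e$ such that $\varphi_e$ is total and $T_e \cap Y = \emptyset$. The oracle $K'$ finds such an $e$, and $T_e$ is a shield by Lemma 4.1(b). Now apply Lemma 4.2 with $C = K'$. ∎

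**Theorem 4.4** *Let $A \le_T K$ and $A \le_T B$. Then $\mathrm{NV}_p[A] \subseteq \mathrm{Ex}_p[B]$ iff $A \le_T G \le_T B'$ for some 1-generic set $G$.*

**Proof** Given such a $G$, Theorem 2.3 and Lemma 2.2 yield the inclusion.

For the converse, the class of all partial recursive functions extended by $g$ is in $\mathrm{NV}_p[A]$. Let $M^B$ learn it. Given an r.e. set $Y$ missed by $A$, run $M^B$ on a recursive enumeration of the graph of $\psi_Y$. The oracle $B'$ computes the limit $e$ of its guesses. Then $\varphi_e$ is a total extension of $\psi_Y$, so $T_e$ is a shield against $Y$. Now apply Lemma 4.2 with $C = B'$. ∎

**Theorem 4.5** *For $A \le_T K$ the following are equivalent:*

*(a) $\mathrm{NV}_p[A] = \mathrm{NV}_p$;*

*(b) $A \le_T G \le_T K$ for some 1-generic set $G$;*

*(c) $\mathrm{Ex}[A] = \mathrm{Ex}$.*

**Proof** The equivalence of (b) and (c) is the theorem of Slaman and Solovay [13]. If (b) holds, then $A' \le_T G' \equiv_T K$, and (a) follows from Theorem 2.3 and Lemma 2.2.

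Assume (a). Then some recursive array covers all partial recursive functions extended by $g$. Let $e_0, e_1, \ldots$ be a recursive sequence of indices for its rows. By Lemma 4.1, every r.e. set $Y$ of strings satisfies

$$A \text{ misses } Y \;\Leftrightarrow\; (\exists k)\,[T_{e_k} \cap Y = \emptyset].$$

The right side is $\Sigma_2$. The statement that $A$ meets $Y$ is also $\Sigma_2$, because $A \le_T K$. So $K$ decides whether $A$ meets $Y$, which gives $A' \le_T K$. If $A$ misses $Y$, then $K$ finds a suitable $k$, and $T_{e_k}$ is a shield. Lemma 4.2 with $C = K$ gives (b). ∎

None of these three theorems holds without the hypothesis $A \le_T K$. No Martin-Löf random set is recursive in a 1-generic set [6]. So by Theorem 3.1, every 2-random set is a counterexample to Theorems 4.3 and 4.4, and such sets exist already below $K'$. The oracles of Theorem 3.3, which exist by the hyperimmune-free basis theorem [8], are counterexamples to Theorem 4.5.

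## 5 Total Targets

When the targets are total, every high oracle learns all of them [1]. Among the oracles above a nonrecursive r.e. set, this is the only way in which prediction can imply explanation. The proof combines permitting, which is used for a related purpose in [12], with the idea of coding the size of $W_i$ into a lower bound on indices; compare [11].

**Theorem 5.1** *If $A$ computes a nonrecursive r.e. set, then $\mathrm{NV}[A] \subseteq \mathrm{Ex}[A]$ iff $A$ is high.*

**Proof** Only necessity needs a proof. Let $B \le_T A$ be r.e. and nonrecursive. Sets $D_i$ are enumerated as follows.

At stage $s$, let $t \le s$ be the last stage at which $W_i$ grew, or 0 if there is none. Consider each $e \le |W_{i,s}|$ which has not been treated since stage $t$ began. Suppose there is an $x = \langle e,y\rangle$ with $t < x < s$ such that $\varphi_{e,s}(x) = 0$ and some number below $x$ enters $B$ at stage $s$. Then put the least such $x$ into $D_i$ and call $e$ treated.

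By permitting, the $D_i$ form a $B$-recursive array. If $W_i$ is infinite, then $D_i$ is recursive, since $x$ cannot enter once $t \ge x$.

If $W_i$ is finite, then $D_i$ is finite, and no $e \le |W_i|$ is an index of its characteristic function. This is clear if $e$ is treated after $t$ has reached its final value. If $e$ is not so treated and $\varphi_e = D_i$, then $\varphi_e(x) = 0$ for arbitrarily large $x = \langle e,y\rangle$. Once such a computation is seen at a late stage $s > x$, the set $B$ cannot change below $x$. This would make $B$ recursive.

So the class of all $D_i$ is in $\mathrm{NV}[A]$. If it is in $\mathrm{Ex}[A]$, then $A'$ computes from $i$ an index $d(i)$ of $D_i$. Now $W_i$ is finite iff $|W_i| < d(i)$, and $K$ decides the latter. Hence $K' \le_T A'$. ∎

Every Martin-Löf random set below $K$ computes a nonrecursive r.e. set [10], and some of these sets are low. So 2-randomness cannot be weakened to Martin-Löf randomness in Theorem 3.1.

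Theorem 4.5 suggests that the index guessable sets might be exactly the sets below a 1-generic $G \le_T K$. The next theorem refutes this: an index guessable set can lie on the other side of the dichotomy.

**Theorem 5.2** *There is an index guessable set $A \le_T K$ with $\mathrm{NV}[A] = \mathrm{NV}$ which separates a recursively inseparable pair of r.e. sets. This set is recursive in no 1-generic set, and $\mathrm{Ex}[A] \ne \mathrm{Ex}$.*

**Proof** The second sentence follows from the first by Theorems 4.3 and 4.5. A finite injury construction builds an approximation of $A$ and a $\{0,1\}$-valued partial recursive function $\psi$. Both are initially empty. During the construction, $A$ denotes the current approximation.

The strategies have the priority order $R_0, N_0, R_1, N_1, \ldots$. Strategy $R_j$ prevents $\varphi_j$ from being a total extension of $\psi$. Strategy $N_{\langle i,k\rangle}$ either ensures $\Phi_i^A \ne \varphi_k$ or records the values of $\Phi_i^A$ without error. For this it needs only one earlier prefix of $A$ to which it can return. The point of the construction is that $R_j$ can spare these prefixes without waiting for them to be replaced.

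At stage $s$, the first $s$ strategies take their turns in order until one of them *acts*. If one acts, all strategies of lower priority are reset to their initial state and the stage ends. A finished strategy does nothing until it is reset.

*Strategy $R_j$* starts without candidates.

- If it has no candidate, it takes $y_0 = s$ and acts.
- If its latest candidate is $y_l$ and $\varphi_j(y_l)$ halts within $s$ steps, it acts as follows. It chooses a bit $b_l \ne \varphi_j(y_l)$ and sets $A(y_l) = b_l$.
  - If $l < j$, it takes the next candidate $y_{l+1} = s$.
  - If $l = j$, it chooses $n \le j$ such that no witness of an observing strategy among $N_0, \ldots, N_{j-1}$ has the value $1-b_n$ at $y_n$. It defines $\psi(y_n) = b_n$ and is finished.

*Strategy $N_{\langle i,k\rangle}$* starts *observing*, with an empty record and the empty string as its *witness* $w$.

- Suppose that it is observing with record $v_0, \ldots, v_{\ell-1}$. Let $\eta = A{\restriction}s$, and suppose that $\Phi_i^\eta(x)$ halts within $s$ steps for all $x \le \ell$.
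  - If $\Phi_i^\eta(x) = v_x$ for all $x < \ell$, it records $v_\ell = \Phi_i^\eta(\ell)$ and replaces $w$ by $\eta$. This does not count as acting.
  - Otherwise it picks $x < \ell$ with $\Phi_i^\eta(x) \ne v_x = \Phi_i^w(x)$. It keeps $w$, $\eta$ and $x$, becomes *armed* and acts.
- Suppose that it is armed and $\varphi_k(x)$ halts within $s$ steps. One of $w$ and $\eta$ gives $\Phi_i$ a value at $x$ different from $\varphi_k(x)$. The strategy overwrites the initial segment of $A$ with this string, acts and is finished.

The verification has five steps.

(1) *If a strategy acts at stage $s$, then $A$ and $\psi$ do not change on arguments up to $s$ until this strategy or a higher one acts again.*

The lower strategies are reset at stage $s$, so their later candidates exceed $s$. Any string with which they later overwrite $A$ is a prefix of an approximation from after stage $s$. By induction it agrees with $A$ up to $s$.

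(2) *The number $n$ required by $R_j$ exists.*

Write $y_{j+1}$ for the current stage. Candidate $y_l$ was taken at stage $y_l$, and $A(y_l)$ was set to $b_l$ at stage $y_{l+1}$. By (1) it has kept this value.

Consider a witness of a higher strategy, taken at stage $u$. It has length $u$ and was taken before the turn of $R_j$ at that stage. If $u \le y_l$, it is undefined at $y_l$. If $u > y_{l+1}$, it has the value $b_l$ there. So it can exclude $l$ only if $y_l < u \le y_{l+1}$, and this holds for at most one $l$. There are at most $j$ witnesses and there are $j+1$ candidates, so one candidate is not excluded.

(3) *At all times $A$ extends $\psi$, and the strings held by observing and armed strategies are consistent with $\psi$.*

These strings are prefixes of $A$ when they are taken. When $R_j$ defines $\psi(y_n) = b_n$, the current $A$ has this value at $y_n$. The strings of higher observing strategies stay consistent by the choice of $n$. Those of higher armed strategies stay consistent by (1). The lower strategies are reset.

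$A$ is changed in only two ways. One is a change at a latest candidate, which is outside the domain of $\psi$ because no number is taken as a candidate twice. The other is overwriting by a string consistent with $\psi$. Both keep $A$ an extension of $\psi$.

(4) *The approximation converges, and its limit separates a recursively inseparable pair.*

Between resets, $R_j$ acts at most $j+2$ times and an $N$-strategy at most twice. So every strategy acts and is reset only finitely often. After the last action of $R_j$ no higher strategy acts, since $R_j$ would then act again. The stages of these last actions tend to infinity with $j$. Hence by (1) the approximation converges to a set $A \le_T K$, and this set extends $\psi$ by (3).

If $\varphi_j$ is total, then $R_j$ finishes after its last reset, and so $\varphi_j$ does not extend $\psi$. Thus $\psi^{-1}(0)$ and $\psi^{-1}(1)$ are recursively inseparable, and $A$ separates them.

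(5) *$A$ is index guessable and $\mathrm{NV}[A] = \mathrm{NV}$.*

Call $(i,k,s)$ *stable* if $N_{\langle i,k\rangle}$ is observing at the end of stage $s$ and afterwards neither acts nor is reset. This is a $\Pi_1$ condition. Let $d(i,k,s)$ be a program which, on input $x$, simulates the construction beyond stage $s$ and outputs the entry $v_x$ of this strategy's record when it is present.

Suppose that $(i,k,s)$ is stable and $\Phi_i^A$ is total. The strategy has a turn at almost every stage and the approximation converges. So the record is extended infinitely often. Each entry $v_x$ is therefore confirmed at arbitrarily late stages, and it equals $\Phi_i^A(x)$. Hence $d(i,k,s)$ is an index of $\Phi_i^A$.

Now suppose that $\Phi_i^A = \varphi_k$ is total. After its last reset, $N_{\langle i,k\rangle}$ cannot become armed. For it would then finish, and (1) would preserve a disagreement between $\Phi_i^A$ and $\varphi_k$. So some triple $(i,k,s)$ is stable.

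Given $i$, the oracle $K$ searches for any stable triple $(i,k,s)$ and outputs $d(i,k,s)$. This shows that $A$ is index guessable.

Finally, let $F$ be an $A$-recursive array with $F_r = \Phi^A_{i(r)}$, where $i$ is recursive. The numbers $d(i(r),k,s)$ for stable triples form a $\Sigma_2$ set of indices of total functions. It contains an index of every recursive row of $F$. By Lemma 2.1, $\mathrm{NV}[A] = \mathrm{NV}$. ∎

The characterizations are collected in the last theorem.

**Theorem 5.3** *For $A \le_T K$, the conditions in each row of the following table are equivalent.*

| $A$ is recursive in | Equivalent condition |
|---|---|
| a 1-generic $G \le_T K$ | $\mathrm{NV}_p[A] = \mathrm{NV}_p$; equivalently, $\mathrm{Ex}[A] = \mathrm{Ex}$ |
| a 1-generic $G \le_T A'$ | $\mathrm{NV}_p[A] \subseteq \mathrm{Ex}_p[A]$ |
| some 1-generic $G$ | $A$ computes no separator of a recursively inseparable pair of r.e. sets |

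*The first row implies that $A$ is index guessable and that $\mathrm{NV}[A] = \mathrm{NV}$. These two properties together do not even imply the third row.*

For total targets, the inclusion $\mathrm{NV}[A] \subseteq \mathrm{Ex}[A]$ has been decided here for 1-generic oracles, for 2-random oracles and for oracles above a nonrecursive r.e. set. A characterization of all oracles satisfying it is not obtained.

## References

[1] Leonard Adleman and Manuel Blum (1991): Inductive inference and unsolvability. Journal of Symbolic Logic 56:891–900.

[2] Janis Barzdins and Rusins Freivalds (1972): On the prediction of general recursive functions. Soviet Mathematics Doklady 13:1224–1228.

[3] Lenore Blum and Manuel Blum (1975): Toward a mathematical theory of inductive inference. Information and Control 28:125–155.

[4] Chi Tat Chong and Rodney Downey (1989): Degrees bounding minimal degrees. Mathematical Proceedings of the Cambridge Philosophical Society 105:211–222.

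[5] Chi Tat Chong and Rodney Downey (1990): Minimal degrees recursive in 1-generic degrees. Annals of Pure and Applied Logic 48:215–225.

[6] Rodney Downey and Denis Hirschfeldt (2010): Algorithmic Randomness and Complexity. Springer, New York.

[7] Mark Gold (1967): Language identification in the limit. Information and Control 10:447–474.

[8] Carl Jockusch and Robert Soare (1972): $\Pi^0_1$ classes and degrees of theories. Transactions of the American Mathematical Society 173:33–56.

[9] Susanne Kaufmann and Frank Stephan (1997): Robust learning with infinite additional information. Report, Universität Karlsruhe; also in the Proceedings of the Third European Conference on Computational Learning Theory (EuroCOLT).

[10] Antonín Kučera (1986): An alternative, priority-free, solution to Post's problem. Mathematical Foundations of Computer Science, Lecture Notes in Computer Science 233:493–500.

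[11] Martin Kummer and Frank Stephan (1996): On the structure of degrees of inferability. Journal of Computer and System Sciences 52:214–238.

[12] Steffen Lempp, Joseph Miller, André Nies and Mariya Soskova (2021): Maximal towers and ultrafilter bases in computability theory. arXiv:2106.00312.

[13] Theodore Slaman and Robert Solovay (1991): When oracles do not help. Proceedings of the Fourth Workshop on Computational Learning Theory (COLT) 379–383.
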